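\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}^{d-1}}
\newcommand{\grad}{\nabla}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\gest}{\widehat{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Convergence of Spherical-Design Zeroth-Order Descent:\\
A Short Proof with an Explicit Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farzin, Pun, Braun and Shames showed that gradient descent keeps its local decay
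function, up to an offset governed by the bias, when the gradient is replaced by
finite differences along a spherical design. We give a short, self-contained proof
of this theorem. We write the input-to-state gain as an infimum of affine functions.
One induction then proves the convergence estimate and keeps the iterates in the
region where the bias is controlled. No Lyapunov function, comparison lemma or
invariant set is needed. The proof also gives slightly more than the original
statement: the decay function can be replaced by the actual error of gradient
descent, and the bias bound can be divided by the square root of the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with the unconstrained problem
\[
  \min_{x\in\R^d} f(x)
\]
for a smooth objective of which only values can be queried. A common zeroth-order
(ZO) strategy is to run gradient descent (GD) with a finite-difference estimate in
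place of the gradient. Farzin, Pun, Braun and Shames~\cite{FPBS} take the differences
along a fixed spherical design, which makes the estimate deterministic. Their main
convergence result~\cite[Thm.~6]{FPBS} concerns a fixed point $z^e$ that GD with step
size $\eta$ approaches with decay function $\beta$. It states that, for nearby initial
points and small smoothing radii, the ZO iterates obey
\[
  \norm{x_k-z^e}\le\beta(\norm{x_0-z^e},k)+\gamma(\eta b),
\]
where $b$ bounds the bias and $\gamma$ is a function of class $\mathcal K$, called the
gain. The passage from the bias bound to this estimate is imported from the Lyapunov
analysis in~\cite{FBS}.

We prove the theorem directly. To bound $x_k$, look back $T$ steps and run exact GD
from $x_{k-T}$. If the earlier iterates lie within distance $\delta$ of $z^e$, this run
ends within $\beta(\delta,T)$ of $z^e$, and it misses $x_k$ only by the error accumulated
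in $T$ steps. If $k\le T$, we compare with GD started at $x_0$ instead. Every $T$ is
allowed, and the infimum over $T$ is the gain.

\subsection{Related work}

\paragraph{Gradient estimation.}
Estimators with random directions are analysed in~\cite{FKM,NS}. For deterministic
directions, error bounds proportional to $\sqrt d$ are known for coordinate
differences~\cite{BCCS} and for the regular simplex~\cite{CT}; see~\cite{HJP} for
centred differences on general sample sets. Our bias estimate uses the standard
argument of this literature, in which a vector of Taylor remainders is multiplied by
a matrix of known norm.

\paragraph{Spherical designs.}
Designs go back to Delsarte, Goethals and Seidel~\cite{DGS}. The design oracles, and
the use of second moments to recover the gradient from them, are taken
from~\cite{FPBS}.

\paragraph{Stability under perturbations.}
The robustness of asymptotic stability to small persistent perturbations is classical
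under the name of total stability~\cite{Hahn}. For its formulation as input-to-state
stability (ISS), see~\cite{SW,JW}; for the application to ZO methods, see~\cite{FBS}.
Our argument has two close predecessors. Restarting an unperturbed trajectory from a
perturbed one is how Ne\v{s}i\'c, Teel and Kokotovi\'c~\cite{NTK}, and later Vallarella
and Haimovich~\cite[Thm.~3.1]{VH}, transfer a decay estimate between sampled-data
models. Balancing an attraction rate against a finite-time error is a familiar way
to bound the distance between perturbed attractors; see Babin and Vishik~\cite{BV}.
Neither idea is new here.

\subsection{Contributions}
Our contribution is a simpler proof of~\cite[Thm.~6]{FPBS}, for both oracles and with
no additional hypothesis. The simplification comes from using the bound already
optimised over $T$ as the induction hypothesis. This is done in
Section~\ref{sec:prelim}. Section~\ref{sec:oracle} bounds the bias of both oracles at
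once, and Section~\ref{sec:conv} deduces the theorem. These proofs use only elementary
calculus and linear algebra. Section~\ref{sec:compare} compares them with the earlier
arguments, and Section~\ref{sec:discussion} concludes.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and for the operator norms it induces on
matrices and on the derivative tensors $\grad^jf(x)$. The closed ball with centre $z$
and radius $\delta$ is $B_\delta(z)$, and $w^k$ is the $k$-fold iterate of a map $w$, with
$w^0$ the identity. The class $\mathcal K$ consists of the continuous, strictly
increasing functions on $[0,\infty)$ that vanish at $0$. A continuous function
$\beta(s,k)$ belongs to $\mathcal{KL}$ if it is of class $\mathcal K$ in $s$ and decreases
to $0$ in $k$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Standing assumptions}
We work in the setting of~\cite{FPBS}.

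\begin{assumption}\label{ass:smooth}
The objective $f$ is in $C^p(\R^d)$ with $p\ge2$, and $\grad f$ is $L$-Lipschitz.
\end{assumption}

A lower bound on $f$ is also assumed in~\cite{FPBS}, but we shall not need it. Fix a
margin $\Delta_0>0$. For $s\ge0$, let $\mathcal M(x_0,\Delta_0,s)$ be the set of points
at distance at most $s$ from $\{y:f(y)\le f(x_0)+\Delta_0\}$, and put
\[
  M_j(x_0,\Delta_0,s):=\sup_{x\in\mathcal M(x_0,\Delta_0,s)}\norm{\grad^jf(x)}.
\]
The oracles below evaluate $f$ within distance $\mu\rho_{\max}$ of the current point,
where $\mu>0$ is the smoothing radius.

\begin{assumption}\label{ass:finite}
For the initial points and smoothing radii under consideration,
$M_j(x_0,\Delta_0,\mu\rho_{\max})<\infty$ for $2\le j\le p$.
\end{assumption}

This assumption serves only to make the constant $b$ in the theorem finite.

\subsection{Input-to-state stability with an explicit gain}
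A fixed point $z^e$ of $w\colon\R^n\to\R^n$ is \emph{locally asymptotically stable with
decay function} $\beta\in\mathcal{KL}$ if, for some $\delta>0$,
\begin{equation}\label{eq:KL}
  \norm{w^k(z)-z^e}\le\beta(\norm{z-z^e},k)
  \qquad\text{for all } z\in B_\delta(z^e),\ k\ge0 .
\end{equation}
The next proposition contains the whole dynamical part of the proof. It asks for a
bound on the perturbation only inside $B_\delta(z^e)$.

\begin{proposition}\label{prop:iss}
Let $w$ be $\Lambda$-Lipschitz and satisfy \eqref{eq:KL}. For $\eps\ge0$, define
\begin{equation}\label{eq:gain}
  \gamma(\eps):=\inf_{T\in\{1,2,\dots\}}\bigl\{\beta(\delta,T)+S_T\,\eps\bigr\},
  \qquad S_T:=1+\Lambda+\dots+\Lambda^{T-1}.
\end{equation}
Then $\gamma\in\mathcal K$. Moreover, let $(z_k)$ be a sequence with
$z_0\in B_\delta(z^e)$ such that $\norm{z_{k+1}-w(z_k)}\le\eps$ whenever
$z_k\in B_\delta(z^e)$. If $\beta(\norm{z_0-z^e},0)+\gamma(\eps)\le\delta$, then
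\begin{equation}\label{eq:iss}
  \norm{z_k-z^e}\le\norm{w^k(z_0)-z^e}+\gamma(\eps)\qquad\text{for all }k\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
As an infimum of nonnegative affine functions with slopes at least $1$, the function
$\gamma$ is strictly increasing and concave, and hence continuous on $(0,\infty)$. Since
$\beta(\delta,T)\to0$, we also have $\gamma(\eps)\to0=\gamma(0)$ as $\eps\to0$. Thus
$\gamma\in\mathcal K$.

Translate so that $z^e=0$. We prove \eqref{eq:iss} by strong induction, the case $k=0$
being trivial. Its right-hand side never exceeds
$\beta(\norm{z_0},0)+\gamma(\eps)\le\delta$, so the induction hypothesis places
$z_0,\dots,z_{k-1}$ in $B_\delta(0)$. Fix $T\ge1$ and let $m=\min\{k,T\}$. Telescoping gives
\begin{equation}\label{eq:telescope}
  \norm{z_k-w^m(z_{k-m})}
  \le\sum_{j=0}^{m-1}\norm{w^j(z_{k-j})-w^j(w(z_{k-j-1}))}
  \le S_T\,\eps .
\end{equation}
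The point $w^m(z_{k-m})$ equals $w^k(z_0)$ if $m=k$, and by \eqref{eq:KL} it has norm at
most $\beta(\delta,T)$ if $m=T$. In either case,
\[
  \norm{z_k}\le\norm{w^k(z_0)}+\beta(\delta,T)+S_T\,\eps .
\]
Taking the infimum over $T$ completes the induction.
\end{proof}

\section{Spherical Design Oracle}\label{sec:oracle}

\subsection{Spherical designs}

\begin{definition}[\cite{DGS}]
Points $u_1,\dots,u_N$ of the unit sphere $\sphere$ form a \emph{spherical $t$-design} if
each polynomial of degree at most $t$ has the same mean over these points as over
$\sphere$.
\end{definition}

The mean of $uu^\top$ over $\sphere$ commutes with all orthogonal matrices and has trace
$1$, so it is $I_d/d$. For a design with $t\ge2$, the matrix $U=[u_1\ \cdots\ u_N]$
therefore satisfies
\begin{equation}\label{eq:frame}
  UU^\top=\frac Nd\,I_d,\qquad\text{and hence}\qquad\norm U=\sqrt{N/d}.
\end{equation}

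\begin{example}[Designs of linear size]\label{ex:designs}
Let $\Pi$ be the orthogonal projection of $\R^{d+1}$ onto the hyperplane of vectors with
zero coordinate sum, identified with $\R^d$. The $d+1$ unit vectors
$u_i=\sqrt{(d+1)/d}\;\Pi e_i$ sum to zero and satisfy
$\sum_iu_iu_i^\top=\frac{d+1}{d}\Pi$. They form a $2$-design, the regular simplex. The
$2d$ vectors $\pm e_i\in\R^d$ satisfy \eqref{eq:frame} and have vanishing odd moments.
They form a $3$-design, the cross-polytope.
\end{example}

\subsection{Central and higher-order oracles}
Following~\cite{FPBS}, take $R=2\lfloor p/2\rfloor$ distinct nonzero nodes $\rho_r$,
placed symmetrically about $0$, and let $\rho_{\max}\ge\max_r\abs{\rho_r}$. The weights
$c_r$ take opposite values at opposite nodes, and satisfy $\sum_rc_r\rho_r=1$ and
$\sum_rc_r\rho_r^k=0$ for odd $k$ with $3\le k<p$. The sums for even $k$ vanish by
symmetry, so
\begin{equation}\label{eq:stencil}
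  \sum_{r=1}^Rc_rP(\rho_r)=P'(0)\qquad\text{for every polynomial $P$ of degree less than $p$.}
\end{equation}
The higher-order oracle and its bias constant are
\begin{equation}\label{eq:oracle}
  \gest(x):=\frac{d}{N\mu}\sum_{i=1}^N\sum_{r=1}^Rc_rf(x+\mu\rho_ru_i)\,u_i,
  \qquad
  \kappa_p:=\frac d{p!}\sum_{r=1}^R\abs{c_r}\,\abs{\rho_r}^p .
\end{equation}
The central difference oracle has nodes $\pm1$ and weights $\pm\frac12$. It is the case
$p=3$, with $\rho_{\max}=1$ and $\kappa_3=d/6$. When this oracle is used we take $p=3$,
even if $f$ is smoother.

\begin{lemma}[Bias]\label{lem:bias}
Let $f\in C^p(\R^d)$ and $t\ge2$. For every $x\in\R^d$ and $\mu>0$,
\[
  \norm{\gest(x)-\grad f(x)}\le\frac{\kappa_p}{\sqrt d}\,\mu^{p-1}M,
  \qquad M:=\max_{y\in B_{\mu\rho_{\max}}(x)}\norm{\grad^pf(y)} .
\]
\end{lemma}

\begin{proof}
The Taylor polynomial of order $p-1$ of $s\mapsto f(x+\mu su_i)$ at $0$ has derivative
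$\mu\inner{\grad f(x)}{u_i}$ at $0$, and its error at $\rho_r$ is at most
$M\mu^p\abs{\rho_r}^p/p!$. Applying \eqref{eq:stencil} to it gives
\[
  \frac1\mu\sum_{r=1}^Rc_rf(x+\mu\rho_ru_i)=\inner{\grad f(x)}{u_i}+a_i,
  \qquad\abs{a_i}\le\frac{\kappa_p}{d}\,\mu^{p-1}M .
\]
By \eqref{eq:frame}, $\gest(x)=\frac dNU(U^\top\grad f(x)+a)=\grad f(x)+\frac dNUa$, and
$\norm{\frac dNUa}\le\sqrt{d/N}\,\norm a\le\sqrt d\,\max_i\abs{a_i}$.
\end{proof}

If $f(x)\le f(x_0)+\Delta_0$, then $M\le M_p(x_0,\Delta_0,\mu\rho_{\max})$. At such points
we obtain the bounds of~\cite[Lem.~4(i), Thm.~5]{FPBS}, divided by $\sqrt d$.

\begin{remark}[The weights]
Admissible weights exist and are unique: they are the classical differentiation weights
$c_r=\ell_r'(0)$, where $\ell_1,\dots,\ell_R$ is the Lagrange basis of the nodes. Indeed,
$\deg\ell_r=R-1<p$, so \eqref{eq:stencil} forces this choice. Conversely, these weights
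reproduce $P'(0)$ for $\deg P\le R-1$, which covers every odd degree below $p$. They are
antisymmetric because $\ell_{r'}(s)=\ell_r(-s)$ when $\rho_{r'}=-\rho_r$.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
Fix a step size $\eta>0$. The GD map and the ZO iteration are
\begin{equation}\label{eq:gd}
  w(x):=x-\eta\grad f(x),\qquad x_{k+1}=x_k-\eta\,\gest(x_k),
\end{equation}
and $\bar x_k:=w^k(x_0)$ denotes the GD trajectory with the same initial point. The bias
bound used in~\cite{FPBS} is
\[
  b:=\kappa_p\,\mu^{p-1}M_p(x_0,\Delta_0,\mu\rho_{\max}),
\]
which equals $\frac d6\mu^2M_3(x_0,\Delta_0,\mu)$ for central differences.

The following statement contains~\cite[Thm.~6]{FPBS}, whose estimate is the inequality
between the outer terms of \eqref{eq:main}. That theorem assumes a Lyapunov function in
addition to \eqref{eq:KL}; we omit this hypothesis.

\begin{theorem}\label{thm:main}
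Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:finite} hold with $p\ge3$, and let
$\gest$ be either oracle, built on a spherical $t$-design with $t\ge2$. Let $z^e$ be a
locally asymptotically stable fixed point of $w$ with decay function $\beta$. Then there
are $\bar\mu,\bar r>0$ and $\gamma\in\mathcal K$ such that, for all $\mu\in(0,\bar\mu)$,
$x_0\in B_{\bar r}(z^e)$ and $k\ge0$,
\begin{equation}\label{eq:main}
  \norm{x_k-z^e}
  \;\le\;\norm{\bar x_k-z^e}+\gamma\bigl(\eta b/\sqrt d\bigr)
  \;\le\;\beta(\norm{x_0-z^e},k)+\gamma(\eta b).
\end{equation}
In particular, any accuracy that GD attains at step $k$ is attained by the ZO method at
the same step, up to the offset $\gamma(\eta b)$, and this offset tends to $0$ as
$\mu\to0$. For fixed $p$ and $t\in\{2,3\}$, the designs of Example~\ref{ex:designs} give
$\bigO(d)$ queries per step.
\end{theorem}

\begin{proof}
Decrease $\delta$ in \eqref{eq:KL} until $f$ varies by at most $\Delta_0$ on
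$B_\delta(z^e)$. The map $w$ is Lipschitz with $\Lambda=1+\eta L$; let $\gamma$ be the gain
\eqref{eq:gain}. By Lemma~\ref{lem:bias}, whenever $x_k\in B_\delta(z^e)$,
\[
  \norm{x_{k+1}-w(x_k)}\le\eps_\mu
  :=\frac{\eta\kappa_p}{\sqrt d}\,\mu^{p-1}
  \max_{y\in B_{\delta+\mu\rho_{\max}}(z^e)}\norm{\grad^pf(y)} .
\]
The number $\eps_\mu$ does not depend on $x_0$ and tends to $0$ with $\mu$. We can thus
choose $\bar r\in(0,\delta]$ and $\bar\mu>0$ so that
$\beta(\bar r,0)+\gamma(\eps_\mu)\le\delta$ for all $\mu<\bar\mu$. For
$x_0\in B_{\bar r}(z^e)$, Proposition~\ref{prop:iss} now gives
\[
  \norm{x_k-z^e}\le\norm{\bar x_k-z^e}+\gamma(\eps_\mu).
\]
Since $f\le f(x_0)+\Delta_0$ on $B_\delta(z^e)$, the ball $B_{\delta+\mu\rho_{\max}}(z^e)$
lies in $\mathcal M(x_0,\Delta_0,\mu\rho_{\max})$. Hence $\eps_\mu\le\eta b/\sqrt d$, which
together with \eqref{eq:KL} proves \eqref{eq:main}.

Finally, $M_p$ is finite and nondecreasing in its last argument, so $b\to0$ as $\mu\to0$.
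Each step uses at most $NR$ values of $f$, and $NR\le2dp$ for the designs of
Example~\ref{ex:designs}.
\end{proof}

\begin{remark}[Exponential case]\label{rem:exp}
The theorem applies as it stands to $\beta(s,k)=Cs\lambda^k$ with $0<\lambda<1$, and it
preserves both $C$ and $\lambda$. In this case the gain can be taken linear. The matrix
$A=I_d-\eta\grad^2f(z^e)$ is symmetric, and $A^k$ is the derivative of $w^k$ at $z^e$. Thus
$\norm A^k=\norm{A^k}\le C\lambda^k$ for all $k$, so $\norm A\le\lambda$. Given
$\Lambda\in(\lambda,1)$, choose $\delta$ so small that $w$ is $\Lambda$-Lipschitz on
$B_\delta(z^e)$. Then $w$ maps this ball into itself, and \eqref{eq:telescope} uses the
Lipschitz bound only there. With this $\Lambda$, formula \eqref{eq:gain} gives
$\gamma(\eps)\le\eps/(1-\Lambda)$.
\end{remark}

\begin{remark}[Momentum]
The extension to momentum methods noted in~\cite{FPBS} follows in the same way. The
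heavy-ball method ($\theta'=0$) and Nesterov's method ($\theta'=\theta$) iterate the
Lipschitz map
\[
  (x,y)\mapsto\bigl(x+\theta(x-y)-\eta\grad f(x+\theta'(x-y)),\;x\bigr).
\]
By Lemma~\ref{lem:bias}, substituting $\gest$ for $\grad f$ changes this map by
$\bigO(\mu^{p-1})$, uniformly on each ball. Proposition~\ref{prop:iss} therefore applies
near any locally asymptotically stable fixed point once $\mu$ is small.
\end{remark}

\section{Comparison with earlier proofs}\label{sec:compare}

\subsection{Lyapunov arguments}
The proof in~\cite{FPBS} quotes its stability step from~\cite[Thms.~1--2]{FBS}. That route
passes from the state to a locally Lipschitz Lyapunov function, needs a sublevel set that
stays invariant under the perturbation, and converts the resulting scalar estimate back
into a bound on the state. Outside the exponential case it also needs a comparison lemma
for nonlinear recursions $v_{k+1}\le\varphi(v_k)+c$, which separates the decay from the
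offset~\cite[Lem.~1]{FBS}. Proposition~\ref{prop:iss} replaces all of these steps. Because
\eqref{eq:iss} contains the unperturbed error itself, every valid decay function is
inherited, whether or not it comes from a Lyapunov function.

\subsection{Trajectory arguments}
The method of~\cite{NTK,VH} also avoids Lyapunov functions. It starts from a prescribed
offset and selects a horizon and auxiliary tolerances to suit it. It then treats an
initial block of time, shows that the state returns to a small ball at the end of each
later block, and bounds the excursions within blocks. To obtain Theorem~\ref{thm:main} in
this way, one must still turn the relation between offsets and admissible perturbations
into a function of class $\mathcal K$. In Proposition~\ref{prop:iss}, no horizon is
selected and time is not divided into blocks. The estimate at earlier times supplies the
only confinement needed, and \eqref{eq:gain} is already of class $\mathcal K$.

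Both earlier approaches cover systems that Proposition~\ref{prop:iss} does not:
\cite{FBS} allows maps that are continuous only at the equilibrium, and \cite{NTK,VH}
treat families of sampled-data models. This generality is not needed for
Theorem~\ref{thm:main}, since Assumption~\ref{ass:smooth} makes the GD map Lipschitz.

\section{Conclusion and discussion}\label{sec:discussion}
We derived the convergence theorem for spherical-design oracles from one Taylor expansion
and one induction. The design enters the estimate only through \eqref{eq:frame}, so
\eqref{eq:main} holds for every tight frame of unit vectors. The gain \eqref{eq:gain} is
explicit, but we do not claim that it is optimal. When $\beta$ decays slowly and
$\Lambda>1$, a Lyapunov function adapted to $f$ may give a smaller one. It would be useful
to know for which degenerate minima a local choice of $\Lambda$, as in
Remark~\ref{rem:exp}, gives the correct order of the offset.

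\end{document}
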